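# Cost-Driven Learning for Linear Quadratic Gaussian Control without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to control a partially observed linear system with an unknown quadratic cost from one trajectory of length $T$, driven by random inputs. The dynamics are known to be learnable at the parametric rate even when the system is only marginally stable. We show that this fails for the cost, and we classify all marginally stable systems by the excess cost that can be achieved. Depending on the Jordan form of the dynamics, either the rate $1/T$ of stable systems persists up to logarithms, or the optimal rate is exactly one of
$$\frac1{\sqrt T},\qquad \frac1{\log^2T},\qquad \frac1{\log T\,\log\log T},\qquad \frac1{\log T},$$
or no algorithm is consistent. The last case includes the triple integrator. One efficient algorithm attains all these rates without knowing the case. The mechanism is recurrence: a cost is most informative when the state returns near the origin. We also show that unweighted cost regression can be inconsistent with a single unit root, and that collecting data under feedback restores the rate $1/T$, up to logarithms, for every system.

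## 1 Introduction

Several successful reinforcement learning methods, notably MuZero (Schrittwieser et al., 2020), plan in a latent model trained to predict costs. Tian, Zhang, Tedrake and Sra (2022, 2026) gave this approach a finite-sample theory in linear quadratic Gaussian (LQG) control. Their Part II shows that one trajectory of Gaussian inputs, observations and costs yields a policy with excess cost $\mathrm{polylog}(T)/T$. It assumes a strictly stable system, and its bounds deteriorate as the spectral radius approaches one.

Is stability needed? The question matters because integrators and undamped oscillators appear in most mechanical models, and there is good reason to expect the answer no. Least squares identifies marginally stable dynamics without any mixing (Simchowitz et al., 2018). Identification remains possible under partial observation (Simchowitz et al., 2019; Tsiamis and Pappas, 2019; Bakshi et al., 2023). For broad classes of dependent regression problems, the mixing time has been removed from the leading error term (Ziemann et al., 2024). Tian et al. (2026) adopt the small-ball method from this literature in order to avoid dependence on mixing. Known lower bounds for learning control show that the constant in the parametric rate can be large (Tsiamis et al., 2022; Lee et al., 2026).

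We show that when the cost is unknown and the state is hidden, the rate itself changes. An error of order one in the state estimate produces an error of order $|x_t|$ in the predicted cost. A mode that drifts far away therefore hides the contribution of the modes that stay small. How much can be learned about them depends on how often the drifting modes return.

Our contributions are as follows.

- We determine the optimal excess cost for marginally stable systems (Theorem 1). For a point mass with friction moving in one, two or three dimensions, it is $T^{-1/2}$, $1/\log^2T$ and $1/\log T$, respectively. A frictionless point mass with actuator lag cannot be learned at all. The lower bounds hold for every algorithm, even one that is given the dynamics and sees noiseless costs.
- We give one algorithm that attains the rates. Since several rates are logarithmic, its analysis cannot lose logarithmic factors. We use a latent state that summarizes both the past and the future, which makes cost regression a fixed-design problem. We also prove persistency of excitation by polynomial interpolation, with no covering argument.
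- We show that dependence on the mixing time is unavoidable for stable systems, that unweighted cost regression can be inconsistent, and that feedback removes the obstruction (Theorem 2).

Slow rates caused by null recurrence are known in econometrics. In particular, Park and Phillips (2001) obtain the estimation rate $T^{-1/4}$ for integrable regression functions of an observed random walk. Our $T^{-1/2}$ case has the same local-time origin, although here it arises from a hidden state. The scale $\log^2T$ is familiar from the winding of planar Brownian motion (Spitzer, 1958).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\rho(A)$ for the spectral radius. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants that depend on the system but not on time. For symmetric matrices they refer to the semidefinite order. We write $X_T\lesssim_P Y_T$, or $Y_T\gtrsim_P X_T$, if $X_T/Y_T$ is bounded in probability. "W.h.p." means with probability tending to one. The symbol $L_T$ denotes a power of $\log T$ that may change between occurrences.

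## 2 Problem setup

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
with $x_t\in\mathbb R^d$, $y_t\in\mathbb R^{d_y}$, $Q\succeq0$, and independent noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$. A policy $\pi$ chooses $u_t$ from $(y_{0:t},u_{0:t-1})$. Its average cost is $J_Q(\pi)=\limsup_n n^{-1}\sum_{t<n}\mathbb E c_t$. Its *excess cost* is $J_Q(\pi)-J^*(Q)$, where $J^*(Q)=\inf_\pi J_Q(\pi)$.

**Assumption 1.**

1. $\rho(A)\le1$.
2. $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable.
3. $\Sigma_w$, $\Sigma_v$ and $R$ are positive definite.
4. $x_0\sim\mathcal N(0,S)$, where $S$ is the steady-state error covariance of the Kalman predictor.

Compared with Tian et al. (2026), we allow eigenvalues on the unit circle and require full-rank process noise. The last condition corresponds to their convention that the filter starts in steady state.

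The data are also as in their work. The learner knows $d$ and $R$, and sees $(y_t,u_t,c_t)_{0\le t\le T}$ under independent inputs $u_t\sim\mathcal N(0,I)$. It returns a policy, which is evaluated on a fresh run. We write $\bar c_t=c_t-u_t^\top Ru_t$.

### 2.1 A two-sided latent model

The Kalman predictor $z_t=\mathbb E[x_t\mid y_{0:t-1},u_{0:t-1}]$ satisfies
$$z_{t+1}=Az_t+Bu_t+Fi_t,\qquad i_t=y_t-Cz_t,\qquad z_0=0. \tag{2.1}$$
Here $F$ is the predictor gain, and $\bar A=A-FC$ is stable. The innovations $i_t\sim\mathcal N(0,\Sigma_i)$ are independent of each other and do not depend on the choice of inputs. The optimal policy is
$$u_t=K(Az_t+Fi_t),\qquad K=-(R+B^\top PB)^{-1}B^\top P, \tag{2.2}$$
where $P$ is the stabilizing solution of the control Riccati equation.

Let $\mathcal F_t=\sigma(u_j,i_j:j<t)$. We add to $z_t$ the adjoint state of the smoother of Bryson and Frazier (1963):
$$\lambda_t=\sum_{j\ge0}(\bar A^\top)^jC^\top\Sigma_i^{-1}i_{t+j},\qquad \zeta_t=[z_t;\lambda_t]. \tag{2.3}$$
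Let $\mathcal Q$ be the space of functions $q(\zeta)=\zeta^\top X\zeta+b$ with $X$ symmetric. Put $D=\dim\mathcal Q$ and $|q|^2=\|X\|_F^2+b^2$. We denote the upper left $d\times d$ block of $X$ by $X_{zz}$.

**Proposition 1.** There is $q^*\in\mathcal Q$ with $X^*_{zz}=Q$ such that $\xi_t=\bar c_t-q^*(\zeta_t)$ satisfies $\mathbb E[\xi_t\mid\mathcal F_\infty]=0$. Moreover, for all $\mathcal F_\infty$-measurable $\alpha_0,\dots,\alpha_T$,
$$\mathrm{Var}\Big(\sum_t\alpha_t\xi_t\,\Big|\,\mathcal F_\infty\Big)\lesssim\sum_t\alpha_t^2(1+|\zeta_t|^2).$$

*Proof.* The error $e_t=x_t-z_t$ obeys $e_{t+1}=\bar Ae_t+w_t-Fv_t$. It is stationary, and the covariance of $e_{0:T}$ is $\lesssim I$. It is independent of the inputs and of past innovations, and $\mathrm{Cov}(e_t,i_{t+j})=S(\bar A^\top)^jC^\top$. Hence $\mathbb E[e_t\mid\mathcal F_\infty]=S\lambda_t$.

The Gaussian process $\tilde e_t=e_t-S\lambda_t$ is therefore stationary and independent of $\mathcal F_\infty$, and $\mathrm{Cov}(\tilde e_{0:T})\lesssim I$. Put $\bar x_t=z_t+S\lambda_t$, $b^*=\mathbb E\,\tilde e_t^\top Q\tilde e_t$ and $q^*(\zeta_t)=\bar x_t^\top Q\bar x_t+b^*$. Then
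$$\xi_t=2\bar x_t^\top Q\tilde e_t+(\tilde e_t^\top Q\tilde e_t-b^*). \tag{2.4}$$
The linear and quadratic parts are conditionally uncorrelated. They contribute variances $\lesssim\sum_t\alpha_t^2|\bar x_t|^2$ and $\lesssim\sum_t\alpha_t^2$. ∎

### 2.2 The effective sample size

Call $A$ *damped* if it has at least one eigenvalue of modulus less than one, and *undamped* otherwise. Let $k$ be the size of the largest Jordan block with eigenvalue on the unit circle, with $k=0$ if there is none. Let $m$ be the number of such blocks of size $k$, counted over $\mathbb C$. Define $n_T$ by Table 1.

**Table 1.** The effective sample size $n_T$. In the first row $m$ plays no role.

| Type of $A$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| damped, $k=0$ | $T$ | $T$ | $T$ |
| damped, $k=1$ | $\sqrt T$ | $\log^2T$ | $\log T$ |
| damped, $k\ge2$ | $1$ | $1$ | $1$ |
| undamped, $k=1$ | $T$ | $T$ | $T$ |
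| undamped, $k=2$ | $T$ | $\log T\log\log T$ | $\log T$ |
| undamped, $k\ge3$ | $1$ | $1$ | $1$ |

For the analysis we use Jordan coordinates, taking real and imaginary parts for nonreal eigenvalues. A coordinate has *level* $0$ if its eigenvalue lies inside the unit circle. It has level $j\ge1$ if it is the $j$th entry of a chain $x^{(j)}\mapsto\mu x^{(j)}+x^{(j-1)}$ with $|\mu|=1$, where $x^{(0)}=0$. Let $\Lambda_t$ be diagonal, with entries $1$ on level $0$ and $t^{j-1/2}$ on level $j\ge1$.

Split a state as $(s,p)$, where the *slow* part $s$ consists of the coordinates of the lowest level present. Its typical size at time $t$ is $a_t=1$ if $A$ is damped and $a_t=\sqrt t$ otherwise. Let $\Delta$ be the orthogonal projection onto $s$. The dynamics of $s$ do not involve $p$, so $\Delta A=\Delta A\Delta$.

## 3 Method

Algorithm 1 first estimates $\zeta_t$ from inputs and observations, by a form of subspace identification. It then fits the cost.

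**Algorithm 1: Weighted cost regression on two-sided latent states**

1. Set $H=\lceil\log^2T\rceil$ and $h_t=[y_{t-H:t-1};u_{t-H:t-1}]$, padded with zeros at negative times. Draw a standard Gaussian matrix $\Pi\in\mathbb R^{d\times dd_y}$.
2. Over $t\le T-d$, regress $\Pi y_{t:t+d-1}$ and $y_t$ on $h_t$ by least squares. Call the fitted values $\hat z_t$ and $\hat y_t$, and put $\hat i_t=y_t-\hat y_t$.
3. Regress $\hat z_{t+1}$ on $(\hat z_t,u_t,\hat i_t)$ to get $(\hat A,\hat B,\hat F)$. Regress $\hat y_t$ on $\hat z_t$ to get $\hat C$. Let $\hat\Sigma_i$ be the average of $\hat i_t\hat i_t^\top$.
4. For $t\le T/2$, compute $\hat\lambda_t$ from the first $H$ terms of (2.3), using these estimates. Put $\hat\zeta_t=[\hat z_t;\hat\lambda_t]$.
5. For $\mathcal T_{\rm all}=\{t\le T/2\}$ and $\mathcal T_{\rm near}=\{t\le T/2:|\hat\zeta_t|\le T^{1/10}\}$, compute
$$\hat q_{\mathcal T}=\arg\min_{q\in\mathcal Q}\ |q|^2+\sum_{t\in\mathcal T}\frac{(q(\hat\zeta_t)-\bar c_t)^2}{1+|\hat\zeta_t|^2}.$$
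6. Select $\mathcal T_{\rm all}$ if $\hat N(\mathcal T_{\rm all})\ge T^{3/4}$, with $\hat N$ defined below, and $\mathcal T_{\rm near}$ otherwise. Let $\hat Q$ be the positive semidefinite part of the $zz$-block of the selected fit.
7. Return the controller (2.1)–(2.2) for $(\hat A,\hat B,\hat C,\hat F,\hat Q,R)$.

The *excitation* of a set of times $\mathcal T$ is
$$N(\mathcal T)=\min_{\|X_{zz}\|_F=1}G(q),\qquad G(q)=|q|^2+\sum_{t\in\mathcal T}\frac{q(\zeta_t)^2}{1+|\zeta_t|^2}. \tag{3.1}$$
We write $\hat N$ and $\hat G$ for the same quantities computed from $\hat\zeta_t$. The number $\hat N$ is the smallest eigenvalue of a Schur complement, so the algorithm needs only linear algebra and one Riccati equation. A fixed change of state coordinates alters $N$ by at most a constant factor.

## 4 Theoretical guarantees and proofs

**Theorem 1.** Let Assumption 1 hold, and let $n_T$ be given by Table 1.

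(a) If $n_T\to\infty$, the output of Algorithm 1 satisfies
$$J_Q(\hat\pi)-J^*(Q)\lesssim_P\begin{cases}L_T/T&\text{if }n_T=T,\\ 1/n_T&\text{otherwise,}\end{cases}$$
locally uniformly in $Q$.

(b) Suppose $F\neq0$, which is automatic if $\rho(A)=1$, and exclude the row "undamped, $k=1$". For Lebesgue almost every $Q\succ0$ there are $\kappa,\varepsilon_0>0$ with the following property. For all large $T$ and every learner, one of the two cost matrices $Q'\in\{Q,\ Q+\varepsilon_0n_T^{-1/2}\Delta\}$ satisfies
$$\mathbb P_{Q'}\big(J_{Q'}(\hat\pi)-J^*(Q')\ge\kappa/n_T\big)\ge1/3.$$
This holds even if the learner is given both candidates and all other parameters.

The bounds match up to constants in every case with $1\ll n_T\ll T$. When $n_T=1$, two fixed cost matrices defeat every learner, however long the trajectory. In the excluded row there is no slowdown, and we claim only the upper bound.

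The effect requires both an unknown cost and a hidden state. With $Q$ known, the proof of part (a) gives the rate $L_T/T$ for every system. With $x_t$ observed exactly, $d(d+1)/2$ costs determine $Q$.

**Theorem 2.** Let Assumption 1 hold, with its first condition dropped in part (e).

(a) *Slow mixing.* Let $A$ be damped with $k\ge1$, and replace it by the stable matrix $(1-1/\tau)A$. If $k=1$, put $\beta_\tau=\sqrt\tau$, $\tau/\log\tau$ or $\tau$ for $m=1$, $m=2$ or $m\ge3$. If $k\ge2$, put $\beta_\tau=\tau^{2k-2}/\log\tau$. For large $\tau$ and $T\ge T_0(\tau)$, Theorem 1(b) holds with $n_T=T/\beta_\tau$ and with $\kappa,\varepsilon_0$ independent of $\tau$.

(b) *Open-loop design.* For damped $A$, Theorem 1(b) holds for every input process that is independent of $x_0$ and the noises and has $\sup_t\mathbb E|u_t|^4<\infty$.

(c) *Feedback.* There is a learner that uses output feedback after time $T/2$ and has excess cost $\lesssim_PL_T/T$ for every system.

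(d) *Unweighted regression.* Let $A$ be damped with $k\ge1$, and let $Q\succ0$. Fit $\bar c_t$ by ordinary least squares on the exact states $\zeta_t$, either over $\mathcal Q$ or over its functions of $z$ alone. The fitted $zz$-block does not converge to $Q$ in probability.

(e) *Explosive systems.* If $\rho(A)>1$ and $A$ has an eigenvalue $\mu$ with $|\mu|^2<\rho(A)$, then Theorem 1(b) holds with $n_T=1$ and a suitable projection $\Delta$.

Sections 4.1 and 4.2 prepare the lower bounds, and Sections 4.3 to 4.5 the upper bounds. The theorems are proved in Sections 4.6 and 4.7.

### 4.1 Growth of the state

The following scaling is classical for unit-root autoregressions (Chan and Wei, 1988).

**Lemma 1.** Let $(A,B_0)$ be controllable and $\Gamma_t=\sum_{j<t}A^jB_0B_0^\top(A^j)^\top$. Then $\Gamma_t\asymp\Lambda_t^2$ for $t\ge d$, and $\|\Lambda_t^{-1}A^j\Lambda_t\|\lesssim1$ for $0\le j\le t$.

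*Proof.* On a unit-circle block, $A^j$ has entries $\binom j{l-l'}\mu^{j-l+l'}$. On the other blocks it decays geometrically. This gives both upper bounds.

Since $\Gamma_d\succ0$,
$$\Gamma_t\succeq\frac1d\sum_{j\le t-d}A^j\Gamma_d(A^j)^\top\gtrsim\sum_{j\le t-d}A^j(A^j)^\top.$$
The last matrix is block diagonal and at least $I$. On a unit-circle block, work over $\mathbb C$ and keep only the first column of each $A^j$. After normalization by $\Lambda_t$, the $(l,l')$ entry of the sum tends to
$$\frac{\mu^{l'-l}}{(l-1)!\,(l'-1)!\,(l+l'-1)}.$$
This limit is congruent to a Hilbert matrix, so it is positive definite. ∎

In particular, $\mathrm{Cov}(x_t)\asymp\mathrm{Cov}(z_t)\asymp\Lambda_t^2$ for $t\ge d$. We will see that the information in one cost about the slow block of $Q$ is bounded by a multiple of
$$\iota(x)=\frac{1+|\Delta x|^4}{1+|x|^2}.$$

**Lemma 2.** Let $t\ge2$, and let $x=(s,p)$ be centered Gaussian with covariance $\asymp\Lambda_t^2$. Then
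$$\mathbb E\,\iota(x)\lesssim\mathbb E\,\frac{a_t^4+|s|^4}{a_t^2+|p|^2}\lesssim g(t),$$
where $g=1$ if $k=0$, and otherwise $g$ is as follows.

| Type of $A$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| damped, $k=1$ | $t^{-1/2}$ | $t^{-1}\log t$ | $t^{-1}$ |
| damped, $k\ge2$ | $t^{2-2k}\log t$ | same | same |
| undamped, $k=2$ | $1$ | $t^{-1}\log t$ | $t^{-1}$ |
| undamped, $k\ge3$ | $t^{-2}\log t$ | same | same |

*Proof.* The first inequality holds pointwise. If $|p|\ge a_t$, use $\iota\le(1+|s|^4)/|p|^2$. Otherwise use $\iota\le1+|s|^2$.

The density of $x$ is at most a constant times that of a Gaussian vector with independent coordinates and covariance $\asymp\Lambda_t^2$. The middle term is therefore $\lesssim a_t^2\,\mathbb E(1+|\gamma|^2)^{-1}$, where $\gamma$ has independent Gaussian coordinates on the scales of $p/a_t$.

Keep one, two or three coordinates of $\gamma$, with standard deviations $b_1\ge b_2\ge b_3$. Integration bounds $\mathbb E(1+|\gamma|^2)^{-1}$ by a constant times, respectively,
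$$\frac1{b_1},\qquad\frac{\log(2+b_2)}{b_1b_2},\qquad\frac1{b_3^2}. \tag{4.1}$$
In the first row there are $m$ coordinates of scale $\sqrt t$, and in the third there are $m$ of scale $t$. In the second row take $(b_1,b_2)\asymp(t^{k-1/2},t^{k-3/2})$. In the fourth take $(b_1,b_2)\asymp(t^2,t)$. ∎

Thus $\sum_{t\le T}g(t)\lesssim n_T$, except in the undamped case $k=m=2$. There the expectation is dominated by rare close approaches to the origin, which we will cut out.

### 4.2 Indistinguishable costs with different optimal policies

In this subsection $\rho(A)$ is arbitrary, and $\Delta$ is any nonzero orthogonal projection with $\Delta A=\Delta A\Delta$. Put $Q_\varepsilon=Q+\varepsilon\Delta$.

**Proposition 2.** Let $Q\succ0$, let the inputs be independent of $x_0$ and the noises, and fix radii $r_t\ge0$. For small $\varepsilon>0$, the total variation distance between the laws of the data under $Q$ and $Q_\varepsilon$ is at most
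$$\mathbb P(\exists t\le T:|x_t|<2r_t)+O(\varepsilon)\Big(\sum_{t\le T}\mathbb E\big[\iota(x_t)\mathbf 1\{|x_t|\ge r_t\}\big]\Big)^{1/2}.$$
The constants depend only on $d$, $Q$, and bounds on the norms of $A$, $C$, $S^{-1}$, $\Sigma_w^{-1}$ and $\Sigma_v^{-1}$.

*Proof.* We move each hidden state radially so that its new cost under $Q_\varepsilon$ equals its old cost under $Q$. Let $\chi_t$ be a cutoff with values in $[0,1]$ that vanishes on $\{|x|<r_t\}$, equals one on $\{|x|\ge2r_t\}$, and has $|\nabla\chi_t(x)|\lesssim1/|x|$. Set $\delta_t(0)=0$ and
$$\delta_t(x)=\chi_t(x)\Big[\Big(1+\varepsilon\frac{|\Delta x|^2}{x^\top Qx}\Big)^{-1/2}-1\Big]x.$$
Then $|\delta_t(x)|\lesssim\varepsilon|\Delta x|^2/|x|$ and $\|\nabla\delta_t(x)\|\lesssim\varepsilon|\Delta x|/|x|$. Hence
$$|\delta_t(x)|^2+\|\nabla\delta_t(x)\|^2\lesssim\varepsilon^2\iota(x)\mathbf 1\{|x|\ge r_t\}. \tag{4.2}$$
For small $\varepsilon$ the map $\delta_t$ is $\frac12$-Lipschitz, so $x\mapsto x+\delta_t(x)$ is a bi-Lipschitz bijection.

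Put $\tilde x_t=x_t+\delta_t(x_t)$. If $|x_t|\ge2r_t$, then $\tilde x_t^\top Q_\varepsilon\tilde x_t=x_t^\top Qx_t$. The law $\mathsf P$ of $(x,y,u)_{0:T}$ does not depend on the cost matrix. By data processing, it therefore suffices to bound the distance between $\mathsf P$ and the law $\tilde{\mathsf P}$ of $(\tilde x,y,u)_{0:T}$.

Given the inputs, $\mathsf P$ has density proportional to $\exp(-|W|^2/2)$, where $W$ stacks
$$S^{-1/2}x_0,\qquad\Sigma_w^{-1/2}(x_{t+1}-Ax_t-Bu_t),\qquad\Sigma_v^{-1/2}(y_t-Cx_t).$$
The derivative $\mathcal D$ of $W$ with respect to $x_{0:T}$ is a constant matrix, with norm bounded independently of $T$. Let $\delta$ stack the vectors $\delta_t(x_t)$. A change of variables gives
$$\mathrm{KL}(\tilde{\mathsf P}\,\|\,\mathsf P)=\mathbb E\Big[\tfrac12|\mathcal D\delta|^2+\langle W,\mathcal D\delta\rangle-\sum_t\log\det(I+\nabla\delta_t(x_t))\Big].$$
Gaussian integration by parts gives $\mathbb E\langle W,\mathcal D\delta\rangle=\sum_t\mathbb E\,\mathrm{tr}\,\nabla\delta_t(x_t)$. The first-order terms thus cancel, as in the formula of Ramer (1974).

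Since $|\mathrm{tr}\,E-\log\det(I+E)|\lesssim\|E\|^2$ for $\|E\|\le\frac12$, the claim follows from (4.2) and Pinsker's inequality. ∎

**Lemma 3.** If $F\ne0$, then $\partial_\Delta^2J^*(Q)<0$ for almost every $Q\succ0$. For such $Q$ and small $\varepsilon$, the excess costs of any policy under $Q$ and $Q_\varepsilon$ sum to $\gtrsim\varepsilon^2$.

*Proof.* The function $J^*$ is concave and real analytic on the positive definite cone. For the first claim it suffices to rule out $\partial_\Delta^2J^*\equiv0$, so suppose this identity holds.

View the optimal policy $\pi_Q$ as a causal linear map from innovations to inputs. For such a map $\pi$ with finite cost, let $V(\pi)$ be the stationary value of $\mathbb E|\Delta x_t|^2$. The function $a\mapsto J^*(Q+a\Delta)$ is affine, and $J^*(Q)+aV(\pi_Q)$ touches it from above at $a=0$. The two therefore agree, and
$$J^*(Q)+aV(\pi_Q)\le J_Q(\pi)+aV(\pi)\qquad(a\ge0).$$
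Letting $a\to\infty$ shows that every $\pi_Q$ minimizes $V$.

The average of $\pi_Q$ and $\pi_{Q'}$ is again a policy. By the parallelogram law, the difference between the processes $\Delta x_t$ under $\pi_Q$ and $\pi_{Q'}$ has zero stationary variance. The coefficient of $i_{t-1}$ in this difference is $\Delta B(K_Q-K_{Q'})F$, so that matrix vanishes. Thus the rational function
$$P\mapsto\Delta B(R+B^\top PB)^{-1}B^\top PF$$
is constant on the Riccati solutions that belong to matrices $Q\succ0$. These solutions form an open set, because the Riccati equation expresses $Q$ continuously in terms of $P\succ0$. The function is therefore constant wherever it is defined.

Differentiating at $P=0$ gives $\Delta BR^{-1}B^\top ZF=0$ for every symmetric $Z$. As $F\ne0$, this forces $\Delta B=0$. Then $\Delta A^jB=0$ for all $j$, which contradicts controllability.

For the second claim, every policy satisfies $J_Q(\pi)+J_{Q_\varepsilon}(\pi)\ge2J^*(Q_{\varepsilon/2})$. The sum of its excess costs is thus at least
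$$2J^*(Q_{\varepsilon/2})-J^*(Q)-J^*(Q_\varepsilon)=-\tfrac14\varepsilon^2\partial_\Delta^2J^*(Q)+o(\varepsilon^2).\qquad∎$$

### 4.3 Persistency of excitation without mixing

In this subsection $(s_t,p_t)$ denotes the splitting of $z_t$, and $\bar\Lambda_t=\mathrm{diag}(\Lambda_t,I_d)$. We use the inequality of Carbery and Wright (2001): a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|f|\le\eta\|f\|_{L^2})=O(\sqrt\eta)$, with an absolute constant.

The next lemma uses a leave-one-out argument, as in the smoothed analysis of Sankar, Spielman and Teng (2006). Its constants do not depend on the size of the state.

**Lemma 4.** Let $\ell\ge d$ and $\eta>0$. Given $\mathcal F_t$, with probability $1-O(\sqrt\eta)$,
$$\|\bar\Lambda_\ell X\bar\Lambda_\ell\|_F\le\eta^{-1}\sum_{j=1}^D|q(\zeta_{t+j\ell})|\qquad\text{for all }q\in\mathcal Q. \tag{4.3}$$
Consequently, uniformly in $q$,
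$$T\,\|\bar\Lambda_TX\bar\Lambda_T\|_F^2\lesssim_P\sum_{t\le T}q(\zeta_t)^2. \tag{4.4}$$

*Proof.* Condition on $\mathcal F_t$ and put $t_j=t+j\ell$. We first show that the joint covariance of $(\bar\Lambda_\ell^{-1}\zeta_{t_j})_{j\le D}$ is $\gtrsim I$.

By Lemma 1, the vectors $\Lambda_\ell^{-1}z_{t_j}$ form an autoregression with a bounded coefficient and noise covariance $\asymp I$. Their joint covariance is therefore $\asymp I$. Since $(A,B)$ is controllable, this remains true given all innovations. The vectors $\lambda_{t_j}$ form a backward autoregression of the same kind, because $(\bar A,C)$ is observable. Their joint covariance is also $\asymp I$.

Consider a linear functional with coefficients $\alpha$ on the first family and $\beta$ on the second. Conditioning on the innovations shows that its standard deviation is $\gtrsim|\alpha|$. By the triangle inequality, it is also at least $\kappa|\beta|-O(|\alpha|)$ for some $\kappa>0$. So it is $\gtrsim|\alpha|+|\beta|$, as claimed.

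Evaluation at the $D$ points is thus almost surely a bijection from $\mathcal Q$ to $\mathbb R^D$. Choose $q_j\ne0$, with matrix $X_j$, that vanishes at all points except the $j$th and depends only on those other points. Given the other points, $\zeta_{t_j}$ has covariance $\gtrsim\bar\Lambda_\ell^2$. Hence $q_j(\zeta_{t_j})$ has conditional variance $\gtrsim\|\bar\Lambda_\ell X_j\bar\Lambda_\ell\|_F^2$.

By Carbery–Wright, with probability $1-O(\sqrt\eta)$ we have $|q_j(\zeta_{t_j})|\ge\eta\|\bar\Lambda_\ell X_j\bar\Lambda_\ell\|_F$ for all $j$. The interpolation formula $q=\sum_jq(\zeta_{t_j})\,q_j/q_j(\zeta_{t_j})$ now gives (4.3).

For (4.4), take $\ell=\lfloor T/(D+1)\rfloor$ and the disjoint sets of times obtained from $t=0,\dots,\ell-1$. By Markov's inequality, with probability $1-O(\sqrt\eta)$ at least half of them satisfy (4.3). Square and sum. ∎

The next lemma quantifies recurrence.

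**Lemma 5.** If $A$ is damped and $k=1$, then $\sum_{t<T}(1+|p_t|^2)^{-1}\gtrsim_Pn_T$.

*Proof.* Here $p_t\in\mathbb R^m$, and $p_{t+1}$ equals $Up_t$ plus independent $\mathcal N(0,\Sigma)$ noise, with $U$ orthogonal. The map $Z\mapsto UZU^\top$ is an isometry of the symmetric matrices. We can therefore write $\Sigma=\bar\Sigma+UZU^\top-Z$, where $\bar\Sigma$ commutes with $U$. By Lemma 1, $\bar\Sigma=\lim_t\mathrm{Cov}(p_t)/t\succ0$. Rescale $p$ so that $\bar\Sigma=I$, and add a multiple of $I$ to $Z$ so that $Z\succeq0$.

Let $\psi$ be the radial function on $\mathbb R^m$ with $\psi(0)=0$ and Laplacian $(1+|p|^2)^{-1}$. Its profile satisfies
$$\psi'(r)=r^{1-m}\int_0^r\frac{a^{m-1}}{1+a^2}\,da.$$
For large $r$, we get $\psi(r)\asymp r$, $\log^2r$ or $\log r$ when $m=1$, $m=2$ or $m\ge3$. In each case $\psi(\sqrt T)\asymp n_T$.

Take independent $\gamma\sim\mathcal N(0,Z)$ and $\gamma'\sim\mathcal N(0,I)$, and put $\tilde\psi(p)=\mathbb E\psi(p+\gamma)$. Since $\Sigma+Z=U(I+Z)U^\top$ and $\psi$ is radial,
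$$\mathbb E[\tilde\psi(p_{t+1})\mid p_t=p]-\tilde\psi(p)=\frac12\int_0^1\mathbb E\frac{1}{1+|p+\gamma+\sqrt a\,\gamma'|^2}\,da\lesssim\frac1{1+|p|^2}.$$
The last step uses $1+|p|^2\le2(1+|p+y|^2)(1+|y|^2)$.

Let $\sigma$ be the first $n$ with $\sum_{t<n}(1+|p_t|^2)^{-1}\ge\varepsilon n_T$. Optional stopping gives $\mathbb E\tilde\psi(p_{T\wedge\sigma})\lesssim1+\varepsilon n_T$. Fix $\theta\in(0,1)$. With probability $1-O(\theta)$ we have $|p_T|\ge\theta\sqrt T$, and then $\tilde\psi(p_T)\gtrsim\theta n_T$ for large $T$. Markov's inequality gives $\limsup_T\mathbb P(\sigma>T)\lesssim\theta+\varepsilon/\theta$. Take $\theta=\sqrt\varepsilon$. ∎

**Proposition 3.** Suppose $n_T\to\infty$. Then $N([0,T])\gtrsim_Pn_T$, except in the undamped case $k=2$, $m=1$, where $N([0,T])\ge T/\log^6T$ w.h.p. If $n_T=\sqrt T$, the bound also holds for the set $\{t\le T:|\zeta_t|\le T^{1/11}\}$.

*Proof.* Throughout, $\|X_{zz}\|_F=1$.

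**Case 1: damped, $k\le1$.** Put $\nu_t=(1+|p_t|^2)^{-1}$, with $\nu_t=1$ if $k=0$. Call $t\le T-Dd$ *good* if (4.3) holds with $\ell=d$ and $1+|\zeta_{t+jd}|^2\le M/\nu_t$ for $1\le j\le D$. Each time occurs in at most $D$ of these windows. Hence
$$G(q)\gtrsim\frac{\eta^2}{M}\sum_{t\text{ good}}\nu_t.$$

The first condition fails with conditional probability $O(\sqrt\eta)$. For large $M$, the second fails only if $|s_t|\gtrsim\sqrt M$, or if a Gaussian vector with bounded covariance, independent of $\mathcal F_t$, has norm $\gtrsim\sqrt M$. Lemma 2 therefore gives
$$\mathbb E\sum_{t\text{ not good}}\nu_t\lesssim1+(\sqrt\eta+M^{-2})\,n_T.$$
By Lemma 5, $\sum_t\nu_t\gtrsim_Pn_T$; for $k=0$ this is trivial. Choosing $\eta$ small and $M$ large proves the claim.

If $k=m=1$, the times with $|p_t|>T^{1/20}$ contribute $O(T^{1/2-1/20})$ to $\mathbb E\sum_t\nu_t$ and can be discarded. The remaining good windows lie in the stated set.

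**Case 2: undamped, $k=1$.** W.h.p. $1+|\zeta_t|^2\le TL_T$ for all $t\le T$. Thus (4.4) gives $G(q)\gtrsim_PT^2/L_T$, which is more than required.

**A summation over scales.** The last two cases share the following argument. Consider the $J$ scales $\ell=4^j$ for which $[\ell,4\ell]$ lies in a given range of times. Let $f_t\succeq0$ be a matrix-valued function of $z_t$, and put $Y_\ell=\sum_{2\ell\le t<4\ell}f_t$.

Call $\ell$ *typical* if $|\Lambda_\ell^{-1}z_\ell|\le M$. With probability $1-O(M^{-2})$, at least half of the scales are typical. Given $\mathcal F_\ell$ at a typical scale, Lemma 1 shows that $\Lambda_t^{-1}z_t$ has density at least some $\kappa_M>0$ on the unit ball, for $2\ell\le t<4\ell$.

Suppose that $\mathbb E[Y_\ell\mid\mathcal F_\ell]\gtrsim\kappa_M\beta I$ at typical scales, with $\beta\gtrsim1$, and that $\max_\ell\mathbb E\|Y_\ell\|_F^2=o(J)$. The differences $Y_\ell-\mathbb E[Y_\ell\mid\mathcal F_\ell]$ are orthogonal, so their sum is $o(J)$ in probability. Therefore
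$$\lambda_{\min}\Big(\sum_\ell Y_\ell\Big)\gtrsim_P\beta J. \tag{4.5}$$
Below, $\phi(y)$ is the vector of coordinates of $yy^\top$ in an orthonormal basis of the symmetric matrices.

**Case 3: undamped, $k=2$, $m\ge2$.** It suffices to consider $q$ with $G(q)\le\log^2T$, so $|q|\le\log T$. W.h.p. $|\bar\Lambda_t^{-1}\zeta_t|\le\log T$ for $1\le t\le T$. Then (4.4) gives $\|\bar\Lambda_TX\bar\Lambda_T\|_F\le TL_T$ w.h.p., for all such $q$. In terms of blocks,
$$\|X_{pp}\|\le L_TT^{-2},\qquad\|X_{ps}\|\le L_TT^{-1},\qquad\|X_{p\lambda}\|\le L_TT^{-1/2}.$$
It follows that $\|X_{ss}\|_F\ge\frac12$ and
$$|q(\zeta_t)-s_t^\top X_{ss}s_t|\le t\,L_TT^{-1/8}\qquad(T^{1/4}\le t\le T^{1/2}).$$

On this range of times, put $\delta=(\log T)^{-1/8}$ and
$$f_t=\frac{\mathbf 1\{|\Lambda_t^{-1}z_t|\le1\}}{t\,(\delta^2+t^{-3}|p_t|^2)}\ \phi(s_t/\sqrt t)\,\phi(s_t/\sqrt t)^\top.$$
When the indicator is one and $T$ is large, $1+|\zeta_t|^2\le t^3\delta^2+|p_t|^2$. Hence $G(q)\ge\frac18\lambda_{\min}(\sum_\ell Y_\ell)-o(1)$.

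Here $J\asymp\log T$ and $\|Y_\ell\|_F^2\lesssim\delta^{-4}=o(J)$. The density bound allows us to take
$$\beta=\int_{p\in\mathbb R^m,\ |p|\le1/2}\frac{dp}{\delta^2+|p|^2}.$$
This is $\asymp\log\log T$ for $m=2$ and $\asymp1$ for $m\ge3$. Now apply (4.5).

**Case 4: undamped, $k=2$, $m=1$.** It suffices to consider $|q|^2\le T/\log^6T$. Use the range $T/\log T\le t\le T$, so that $J\asymp\log\log T$. Let $s_t^1$ be the slow coordinate that feeds $p_t$, and put
$$E_t=\{|z_t|\le\sqrt t,\ |s_t^1|\ge\sqrt t/2\},\qquad f_t=\mathbf 1_{E_t}\,\phi(z_t/\sqrt t)\,\phi(z_t/\sqrt t)^\top.$$
At typical scales, $z_t/\sqrt t$ has conditional density at least $\kappa_M/t$ on the unit ball. So we may take $\beta=1$.

For the second moment, note that $\mathbb P(E_t)\lesssim1/t$. Let $\max(d,10)\le l\le t$. On $E_t$, the conditional mean of $p_{t+l}$ has modulus at least $(l/2-1)\sqrt t$, and its conditional variance is $\asymp l^3$. Thus, on $E_t$ and for some $\kappa>0$,
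$$\mathbb P(E_{t+l}\mid\mathcal F_t)\lesssim\sqrt t\;l^{-3/2}e^{-\kappa t/l}\lesssim1/t.$$
The number of events $E_t$ that occur in one scale therefore has a bounded second moment. So (4.5) applies, and $\lesssim_PJ$ of these events occur over all the scales.

W.h.p. $|\lambda_t|\le\log T$ for all $t\le T$. On $E_t$ we then have $1+|\zeta_t|^2\le2t$ and
$$|q(\zeta_t)-z_t^\top X_{zz}z_t|\lesssim|q|\sqrt t\log T=o(t).$$
Hence $G(q)\gtrsim_PJT/\log T$, which exceeds $T/\log^6T$ w.h.p. ∎

### 4.4 Perturbed quadratic regression bound

**Lemma 6.** Let $\mathcal T$ and $(\hat\zeta_t)$ be $\mathcal F_\infty$-measurable, and put $\mathcal E=\sum_{t\in\mathcal T}|\hat\zeta_t-\zeta_t|^2$. Let $\hat X$ be the matrix of $\hat q_{\mathcal T}$. Then
$$\hat N(\mathcal T)\gtrsim\frac{N(\mathcal T)}{(1+\mathcal E)^3},\qquad\|\hat X_{zz}-Q\|_F^2\lesssim_P\frac{(1+\mathcal E)^2}{\hat N(\mathcal T)}.$$
The first inequality is deterministic and holds for any two sequences.

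*Proof.* Put $\omega_t=(1+|\hat\zeta_t|^2)^{-1}$. The numbers $1+|\zeta_t|^2$ and $1+|\hat\zeta_t|^2$ are within a factor $2(1+\mathcal E)$ of each other. Expanding the quadratic form gives
$$\sum_{t\in\mathcal T}\omega_t\big(q(\zeta_t)-q(\hat\zeta_t)\big)^2\lesssim|q|^2\,\mathcal E(1+\mathcal E). \tag{4.6}$$
These two facts imply $G\lesssim(1+\mathcal E)^3\hat G$, which is the first inequality.

By the normal equations, $\hat G(\hat q_{\mathcal T}-q^*)^{1/2}$ is the length of the orthogonal projection of
$$\Big(-q^*,\ \big(\sqrt{\omega_t}\,[\,q^*(\zeta_t)-q^*(\hat\zeta_t)+\xi_t\,]\big)_{t\in\mathcal T}\Big)$$
onto the space $\{(q,(\sqrt{\omega_t}\,q(\hat\zeta_t))_t):q\in\mathcal Q\}$. This space has dimension $D$ and is $\mathcal F_\infty$-measurable. By Proposition 1, the projection of the noise has conditional mean square $\lesssim D(1+\mathcal E)$. The remaining part is bounded using $|q^*|\lesssim1$ and (4.6).

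Thus $\hat G(\hat q_{\mathcal T}-q^*)\lesssim_P(1+\mathcal E)^2$, and the definition of $\hat N$ finishes the proof. ∎

### 4.5 Estimation of the latent states

Let $O=[C;CA;\dots;CA^{d-1}]$. Almost surely $\Pi O$ is invertible. We condition on $\Pi$ and use state coordinates in which $\Pi O=I$. The following analysis uses standard tools; compare Tsiamis and Pappas (2019).

**Lemma 7.** W.h.p., the estimates of $A,B,C,F,\Sigma_i$ have errors at most $L_T/\sqrt T$, and
$$\sum_{t\le T/2}|\hat\zeta_t-\zeta_t|^2\le L_T,\qquad|\hat\zeta_t-\zeta_t|\le\frac{L_T}{\sqrt T}(1+|z_t|)\quad(t\le T/2). \tag{4.7}$$

*Proof.* Unrolling $z_{t+1}=\bar Az_t+Bu_t+Fy_t$ gives $z_t=M_0h_t+\bar A^Hz_{t-H}$ for some matrix $M_0$, with $z_t=0$ for $t<0$. W.h.p. all signals are bounded by a power of $T$. The remainder is then smaller than every power of $1/T$, and it is absorbed in the bounds below.

Up to this remainder, $y_t=CM_0h_t+i_t$. Likewise, $\Pi y_{t:t+d-1}$ equals $M_0h_t$ plus a fixed linear function of $(u_{t+j},i_{t+j})_{0\le j<d}$.

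*Excitation.* For $t\ge H$ and given $\mathcal F_{t-H}$, the vector $h_t$ is an invertible affine function of the intervening inputs and innovations. The inverse is the stable Kalman recursion, whose norm is bounded independently of $H$. So the conditional covariance of $h_t$ is $\gtrsim I$.

At times spaced $H+1$ apart, a fixed unit vector thus has inner product of modulus $\gtrsim1$ with $h_t$, with conditional probability at least $\frac12$. Apply Azuma's inequality and a union bound over a polynomially fine net of size $e^{L_T}$. This gives $V=\sum_th_th_t^\top\succeq(T/L_T)I$ w.h.p. The same argument applies to $(z_t,u_t,i_t)$.

*Step 2 of the algorithm.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $h_t$ and conditionally standard Gaussian scalars $\gamma_t$, with probability at least $1-\delta$,
$$\Big|(I+V)^{-1/2}\sum_th_t\gamma_t\Big|^2\le\log\det(I+V)+2\log(1/\delta).$$
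Apply this to each coordinate of $(u_{t+j},i_{t+j})$, for each $j<d$, with $\delta=1/T$. The right side is at most $L_T$. The coefficient errors are therefore at most $L_T/\sqrt T$, and $\sum_t(|\hat z_t-z_t|^2+|\hat i_t-i_t|^2)\le L_T$.

*Step 3.* The relations (2.1) are exact. At the true parameters, both regressions thus have total squared residual at most $L_T$. Their design matrices have smallest singular value at least $\sqrt T/L_T$. This bounds the errors in $A,B,C,F$. The bound for $\Sigma_i$ follows by comparison with the sample covariance of the true innovations.

*Step 4.* By the stability of $\bar A$,
$$|\hat\lambda_t-\lambda_t|\lesssim L_T/\sqrt T+\sum_{j<H}|\hat i_{t+j}-i_{t+j}|.$$
This proves the first bound in (4.7).

For the second, w.h.p. all inputs, innovations and level-zero coordinates are at most $L_T$. On the remaining coordinates $A$ is invertible, and its positive and negative powers grow polynomially. Hence $|h_{t+j}|\le L_T(1+|z_t|)$ for $0\le j<H$. Combine this with the coefficient errors. ∎

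### 4.6 Proof of Theorem 1

**Estimation of the cost matrix.** On $\mathcal T_{\rm all}$, Lemma 7 gives $\mathcal E\le L_T$. If $n_T=T$, Proposition 3 and Lemma 6 give $\hat N(\mathcal T_{\rm all})\ge T/L_T$ w.h.p. This set is then selected, and $\|\hat Q-Q\|_F^2\lesssim_PL_T/T$.

Now let $1\ll n_T\le\sqrt T$. If $\mathcal T_{\rm all}$ is selected, the squared error is $\lesssim_PL_TT^{-3/4}=o(1/n_T)$. It remains to analyze $\mathcal T_{\rm near}$.

By (4.7), w.h.p. this set contains every $t\le T/2$ with $|\zeta_t|\le T^{1/10}/2$, and only times with $|\zeta_t|\le2T^{1/10}$. Since $\rho(A)=1$, the vector $z_t$ has variance $\gtrsim t$ in some direction. Hence $|\mathcal T_{\rm near}|\lesssim_PT^{3/5}$, and
$$\mathcal E\lesssim_PT^{3/5}\cdot L_TT^{-4/5}\to0.$$

If $n_T=\sqrt T$, the last claim of Proposition 3 gives $N(\mathcal T_{\rm near})\gtrsim_Pn_T$. In the logarithmic cases $k\le2$, so w.h.p. $\mathcal T_{\rm near}$ contains $[0,T^{1/20}]$. Since $n_{T^{1/20}}\asymp n_T$, the same bound holds. Lemma 6 now gives $\|\hat Q-Q\|_F^2\lesssim_P1/n_T$.

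**Certainty equivalent control.** Near the true parameters, the stabilizing Riccati solution is a smooth function of $(A,B,C,F,Q)$, and the resulting controller stabilizes the true system. Its true cost is then a smooth function of the estimates, minimized at the truth. The excess cost is therefore at most a constant times the squared parameter error; see Mania et al. (2019) for quantitative versions.

This proves part (a). The regression design does not depend on $Q$, so the bound is locally uniform in $Q$.

**Lower bound.** We choose radii for which, for large $T$, the probability in Proposition 2 is at most $1/8$ and the sum is $\lesssim n_T$. By Lemma 2, the choice $r_t=0$ works except in the undamped case $k=m=2$.

In that case write $x_t=(s_t,p_t)$. Put $\delta=\log^{-3}T$, and take $r_t=\delta t^{3/2}$ for $t\ge\delta^{-2}$ and $r_t=0$ earlier. The early times contribute $O((\log\log T)^2)$ to the sum. By the density comparison in Lemma 2 and by (4.1), each later time contributes
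$$\lesssim\mathbb E\,\frac{1+|s_t|^4}{r_t^2+|p_t|^2}\lesssim\frac{\log(1/\delta)}t.$$
The sum is thus $\lesssim\log T\log\log T$.

To bound the probability, extend the trajectory to time $3T$. The matrix that carries $p_t$ into $p_{t+1}$ is orthogonal, so w.h.p. $|p_{t+1}|\le|p_t|+\sqrt t\log T$ for all $1\le t\le3T$. On this event, suppose $|x_t|<2r_t$ for some $t\in[\ell,2\ell)$, where $\delta^{-2}\le\ell\le T$. Then $|p|$ stays $\lesssim\delta\ell^{3/2}$ for the next $\delta\ell/\log T$ steps.

The expected number of times in $[\ell,3\ell]$ at which $|p|$ is this small is $\lesssim\delta^2\ell$. By Markov's inequality, such a visit has probability $\lesssim\delta\log T$. Summing over $O(\log T)$ dyadic intervals gives $o(1)$.

Now take $\varepsilon=\varepsilon_0/\sqrt{n_T}$ with $\varepsilon_0$ small. By Proposition 2, the two laws of the data are within $1/4$ in total variation. By Lemma 3, every policy has excess cost at least $\kappa/n_T$ under one of the two cost matrices. The learner's two failure probabilities therefore sum to at least $3/4$, which proves part (b). ∎

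### 4.7 Proof of Theorem 2

**(a) Slow mixing.** The constants in Proposition 2 are uniform for large $\tau$. So are those in Lemma 3, because $\partial_\Delta^2J^*$ is jointly continuous in $(A,Q)$.

The state covariance is now $\asymp\Lambda_{t\wedge\tau}^2$. For the lower bound, keep the first $t\wedge\tau$ terms of the Gramian. For the upper bound, write the discounted Gramian as an average of the matrices $\Gamma_{j\wedge t}$, where $j$ is geometric with mean $\asymp\tau$, and apply Lemma 1. Lemma 2 then gives $\sum_{t\le T}\mathbb E\iota(x_t)\lesssim Tg(\tau)=T/\beta_\tau$ for $T\ge T_0(\tau)$. Conclude as in Section 4.6.

**(b) Open-loop design.** Given the inputs, $x_t$ is Gaussian with covariance $\asymp\Lambda_t^2$. The slow part of its conditional mean has a bounded fourth moment. By Anderson's inequality, the bounds (4.1) hold for arbitrary means. So $\mathbb E\iota(x_t)\lesssim g(t)$ still holds, and the same proof applies.

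**(c) Feedback.** Run steps 1 to 3 on the first half of the trajectory. Afterwards apply the estimated controller for the cost matrix $I$, adding independent $\mathcal N(0,I)$ noise $u'_t$ to its inputs. Let $K_0$ be the gain in (2.2) for the true dynamics and the cost matrix $I$. Define
$$z^\circ_{t+1}=(I+BK_0)(Az^\circ_t+Fi_t)+Bu'_t,\qquad z^\circ_{\lceil T/2\rceil}=0.$$

By Lemma 7, w.h.p. the closed-loop system is within $L_T/\sqrt T$ of a fixed stable one. Its polynomially bounded initial state is forgotten by time $2T/3$. From then on, both $z_t$ and the controller's state $\hat z_t$ are within $L_T/\sqrt T$ of $z_t^\circ$. Also, $\hat i_t=y_t-\hat C\hat z_t$ is within $L_T/\sqrt T$ of $i_t$.

Form $\hat\zeta_t$ from these signals and run the weighted regression on $\mathcal T=[2T/3,3T/4]$. The pair $((I+BK_0)A,B)$ is stable and controllable. The proofs of Lemma 4 and of Case 1 with $k=0$ therefore apply to $(z_t^\circ,\lambda_t)$. The first part of Lemma 6 gives $\hat N\ge T/L_T$ w.h.p.

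All inputs are functions of the innovations and the learner's own randomness, so Proposition 1 remains valid. Lemma 6 and certainty equivalence finish the proof.

**(d) Unweighted regression.** Let $z^1$ be a level-zero coordinate. The fitted coefficient of $(z^1)^2$ is $\sum_t\alpha_t\bar c_t$, where $\alpha_t=q_0(\zeta_t)$ for an $\mathcal F_\infty$-measurable $q_0\in\mathcal Q$. Least squares reproduces $(z^1)^2$ exactly, so $\sum_t\alpha_t(z_t^1)^2=1$. By Cauchy–Schwarz, $\sum_t\alpha_t^2\gtrsim_P1/T$.

The vectors $\bar\Lambda_T^{-1}\zeta_t$ have bounded moments for $t\le T$. With (4.4), this gives
$$T\big(\|\bar\Lambda_TX\bar\Lambda_T\|_F^2+b^2\big)\lesssim_P\sum_tq(\zeta_t)^2$$
uniformly in $q$. It follows that $\sum_t\alpha_t^4\lesssim_PT^{-1}(\sum_t\alpha_t^2)^2$.

The expected number of times with $|\bar x_t|\le\varepsilon\sqrt T$ is $O(1+\varepsilon T)$. By Cauchy–Schwarz, with probability close to one for small $\varepsilon$, these times carry at most half of $\sum_t\alpha_t^2$. Hence $\sum_t\alpha_t^2|\bar x_t|^2\gtrsim_P1$.

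Next, $\mathrm{Cov}(\tilde e_{0:T})\gtrsim I$. Indeed, after conditioning also on $x_{T+1}$, the precision matrix of $x_{0:T}$ is a principal submatrix of the bounded matrix $\mathcal D^\top\mathcal D$ from Proposition 2, taken at horizon $T+1$. By (2.4), the fitted coefficient has conditional variance $\gtrsim\sum_t\alpha_t^2|\bar x_t|^2\gtrsim_P1$. Given $\mathcal F_\infty$ it is a quadratic polynomial in Gaussian variables, so Carbery–Wright rules out convergence to a constant.

**(e) Explosive systems.** Let $\Delta$ project onto the span of the real and imaginary parts of a left eigenvector for $\mu$. Then $\mathbb E|\Delta x_t|^4\lesssim(1+t)^2\max(1,|\mu|)^{4t}$. Also, $x_t$ has standard deviation $\gtrsim\rho(A)^t$ in some direction.

Take $r_t=\theta\rho(A)^t/(1+t)^2$. For small $\theta$, the probability in Proposition 2 is at most $1/8$. The sum is bounded uniformly in $T$, because $\max(1,|\mu|)^4<\rho(A)^2$. Finally, $F\ne0$ because $A-FC$ is stable and $A$ is not. Conclude as in Section 4.6. ∎

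## 5 Additional discussion on MuZero

Two features of MuZero are absent from the model of Tian et al. (2026), and our results suggest a role for each.

First, MuZero collects data with its current policy. For stable systems, random inputs already achieve the parametric rate. Parts (b) and (c) of Theorem 2 show that, at the boundary of stability, feedback can make the difference between the parametric rate and no consistency at all. It helps by keeping the state small enough for the costs to remain informative.

Second, on Atari MuZero applies a square-root-like transform to its reward and value targets, following Pohlen et al. (2018). To first order, squared error after such a transform weights a sample by the inverse of its predicted cost. For $Q\succ0$, this is comparable to the weight $(1+|\zeta_t|^2)^{-1}$ in Algorithm 1. Our results show that such weighting can turn an inconsistent regression into a rate-optimal one. This is only an analogy, and we prove nothing about the transformed loss itself.

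## 6 Concluding remarks

We classified marginally stable LQG problems by how well they can be solved from one trajectory of random inputs, observations and costs. The dynamics can be learned without mixing. The accuracy with which the cost can be learned depends on the recurrence of the modes that drift fastest.

The results have some limits. The rates hold in probability for a fixed system, and we did not track their dependence on dimension. In the cases with $n_T=T$, logarithmic factors remain. The lower bounds use full-rank process noise. Finally, Algorithm 1 predicts observations in order to construct its latent state. Our lower bounds apply to purely cost-driven representation learning as well, but whether such a method can attain the rates of Table 1 remains open.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
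- A. Bakshi, A. Liu, A. Moitra and M. Yau. A new approach to learning linear dynamical systems. *STOC*, 2023.
- A. E. Bryson and M. Frazier. Smoothing for linear and nonlinear dynamic systems. *Proceedings of the Optimum System Synthesis Conference*, 1963.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
- N. H. Chan and C. Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. *Annals of Statistics*, 1988.
- B. D. Lee, A. Tsiamis, N. Matni, M. Morari and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- J. Y. Park and P. C. B. Phillips. Nonlinear regressions with integrated time series. *Econometrica*, 2001.
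- T. Pohlen et al. Observe and look further: Achieving consistent performance on Atari. arXiv:1805.11593, 2018.
- R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.
- A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 2006.
- J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
- M. Simchowitz, R. Boczar and B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.
- F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Transactions of the AMS*, 1958.
- Y. Tian, K. Zhang, R. Tedrake and S. Sra. Cost-driven representation learning for linear quadratic Gaussian control: Part I. arXiv:2212.14511, 2022.
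- Y. Tian, K. Zhang, R. Tedrake and S. Sra. Cost-driven representation learning for linear quadratic Gaussian control: Part II. arXiv:2603.07437, 2026.
- A. Tsiamis and G. J. Pappas. Finite sample analysis of stochastic system identification. *CDC*, 2019.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
- I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. *ICML*, 2024.
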